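# The Optimal Rank of Polynomial Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Polynomial Additive Models (SPAM) replace the interaction tables of a Generalized Additive Model (GAM) by a few powers of additive functions. Their existing guarantee assumes that the target has a rapidly decaying spectrum. We determine the rank required when the target is merely bounded and the data distribution is arbitrary. For pairwise GAMs on $d$ features with $q$ values each, the rank needed for small root mean squared error $\epsilon$ is
$$\min\{q^2/\epsilon^2,\ q\sqrt d/\epsilon,\ qd\},$$
up to powers of $\log q$. In particular, it is bounded independently of the number of features. For interactions of order $k$ and fixed $q$, the answer is $\Theta(d^{k-2}\min\{\epsilon^{-2},d\})$, and no other architecture does better by more than a constant factor when size is measured by VC dimension. Thus all interactions fit in a model of size linear in $d$ exactly when their order is at most two.

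## 1 Introduction

Interpretable models pay for accuracy with interaction terms. A GAM with $d$ features, each binned into $q$ values, has about $qd$ parameters. Including all pairs raises this to about $(qd)^2$, so methods such as GA²M (Lou et al., 2013) keep only selected pairs.

Dubey, Radenovic and Mahajan (2022) proposed to keep every interaction and restrict the rank instead. Their model, SPAM, matches neural networks on many benchmarks with pairwise terms alone. They explain the success of small ranks by assuming that the best polynomial has a decaying spectrum. This is close to assuming that it already has small rank, and it fails for a function as simple as $\frac2d\sum_{i\le d/2}x_ix_{i+d/2}$, whose spectrum is flat. The underlying question is how much a rank constraint can lose against an *unrestricted* GAM.

We answer this question assuming only that the predictions of the GAM are bounded. Our contributions are:

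1. **Pairwise interactions have dimension-free rank.** Rank $O(q^2/\epsilon^2)$ approximates every bounded pairwise GAM under every distribution, however large $d$ is.
2. **The pairwise rate is determined in all parameters**, up to logarithms of $q$ (Theorem 1). Counting parameters suggests a rank linear in $q$, as for a single table. We show that the truth is quadratic, by placing a Hadamard matrix of order about $q^2$ inside a bounded sum of $q\times q$ tables.
3. **Each further order costs a factor of $d$** (Theorem 2). This bound is sharp in $d$ and $\epsilon$, with no logarithmic loss. A gap in $q$ remains for $k\ge3$.
4. **No architecture avoids this cost** (Theorem 3). For fixed $q$ and $k$, SPAM is optimal up to constants among all model classes of comparable VC dimension.

## 2 Related Work

**Low-Rank Interaction Models.** Factorization machines (Rendle, 2010), polynomial networks (Blondel et al., 2016) and their extensions (Rügamer, 2024; Mazzetto et al., 2026) share the parameterization idea of SPAM. The guarantees of Dubey et al. (2022), and those of Zhao and Li (2026) for two-block models, are expressed through the spectrum of the target. Ours require no spectral information.

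**Approximating Polynomials.** The exact rank of a generic degree-$k$ form in $d$ variables is $\Theta(d^{k-1})$ (Alexander and Hirschowitz, 1995; Blekherman and Teitler, 2015). Rank $\|T\|_F^2/\epsilon^2$ approximates a tensor $T$ uniformly on the unit ball (Fernandez de la Vega et al., 2005; Schrijver, 2012; Ergür et al., 2022). For a polynomial bounded on a box inscribed in that ball, $\|T\|_F^2$ can have order $d^{k-1}$, so this gives no worst-case saving. We save a factor of $d$ in mean square and show that no more can be saved.

**Grothendieck Inequalities.** Aaronson et al. (2016) applied Grothendieck's theorem to bounded quadratics. Passing from a Hilbert space factorization to low rank by random projection is standard (e.g., Lee and Shraibman, 2009). A loss of $O(q)$ for alphabets of size $q$ appears in Dukaric (2010), and a loss of $\sqrt d$ per additional tensor mode in Briët and Vidick (2013). Proposition 2 combines these ideas. The nearly linear lower bounds for nonlocal games (Buhrman et al., 2012) concern a larger norm than the factorization norm, and do not give our rank lower bound.

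**Other Tools.** Our hashing estimate adapts the potential function of Jaber, Kumar and Zuckerman (2025) to signed sums. The subsampling step follows the spirit of Rudelson and Vershynin (2007) and uses Maurey's empirical method. Proposition 3 is related to the Littlewood and Bohnenblust–Hille inequalities; see Defant et al. (2026) for versions on $[q]^d$. Proving approximation lower bounds by counting sign patterns is classical (e.g., Maiorov and Ratsaby, 1999).

## 3 Low-Rank Approximation of Additive Models

**Setup and Notation.** Let $q\ge2$ and $d\ge k\ge2$. Inputs lie in $[q]^d$. A function is *additive* if it has the form $g(x)=\sum_ig_i(x_i)$. The bounded GAMs of order $k$ are
$$\mathcal G_k=\Big\{f=\sum_{|S|\le k}f_S(x_S)\ :\ \max_{x\in[q]^d}|f(x)|\le1\Big\}.$$
The tables $f_S$ are otherwise unrestricted. The SPAMs of order $k$ and cumulative rank $r\ge1$ are
$$\mathcal P_{k,r}=\Big\{b+\sum_{j=1}^r\lambda_j\,g_j^{\,l_j}\ :\ b,\lambda_j\in\mathbb R,\ g_j\text{ additive},\ 1\le l_j\le k\Big\}.$$
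This is SPAM-Linear on one-hot encoded features, or SPAM-Neural with $q$ unrestricted subnets per feature. We study
$$e_k(r)=\sup_{f\in\mathcal G_k}\ \sup_\mu\ \inf_{P\in\mathcal P_{k,r}}\|f-P\|_{L_2(\mu)},$$
where $\mu$ ranges over all distributions on $[q]^d$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ depend only on $k$. Their values may change from line to line.

**Motivation.** Truncating a flat spectrum discards almost all of it. We instead construct a random low-rank model whose expectation is the target. The required rank is then controlled by a variance, which can be small even when the spectrum does not decay.

### 3.1 Sampling Low-Rank Decompositions

Let $K=\{z\in(\mathbb R^q)^d:\|z_i\|_1\le1\text{ for all }i\}$. It contains the one-hot encoding $\mathbf x$ of each input $x$. For a $k$-linear form $T$, put $\|T\|=\sup_{K^k}|T|$.

**Proposition 1.** *Every $f\in\mathcal G_k$ can be written as $f(x)=T(\mathbf x,\dots,\mathbf x)$ with $\|T\|\le C_k$.*

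A *product estimator* of $T$ is a random function $\Xi(z^1,\dots,z^k)=\prod_s\langle u_s,z^s\rangle$ with $\mathbb E\,\Xi=T$ pointwise. By the identity
$$g_1\cdots g_k=\frac1{k!}\sum_{A\subseteq[k]}(-1)^{k-|A|}\Big(\sum_{s\in A}g_s\Big)^k,$$
the average of $m$ independent copies of $\Xi$ defines a random $P\in\mathcal P_{k,2^km}$. It satisfies
$$\mathbb E\,(P(x)-f(x))^2\le\tfrac1m\,\mathbb E\,\Xi(\mathbf x,\dots,\mathbf x)^2.\tag{1}$$

**Proposition 2.** *If $\|T\|\le1$, then $T$ has a product estimator with $\mathbb E\,\Xi^2\le10q^2(qd)^{k-2}$ everywhere on $K^k$.*

### 3.2 Improving the Decomposition by Rescaling

Sampling is wasteful for directions that are cheap to represent exactly. The following rescaling identifies those directions. For a positive probability vector $w$ on $[d]$, let $D$ multiply block $i$ by $\sqrt{w_i}$. Then $\|Dz\|_2\le1$ on $K$. Define $\widetilde T$ by $T(z^1,\dots,z^k)=\widetilde T(Dz^1,\dots,Dz^k)$.

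**Proposition 3.** *If $\|T\|\le1$, then $w$ can be chosen so that $\|\widetilde T\|_F^2\le C_kq^kd^{k-1}$.*

### 3.3 Approximation and Learning-Theoretic Guarantees

All proofs appear in Appendix A. Our main result concerns pairwise models.

**Theorem 1.** *Let $\Delta=\min\{1,\ q/\sqrt r,\ q\sqrt d/r\}$. For $1\le r\le cqd$,*
$$\frac{c\,\Delta}{\log^{5/2}q}\ \le\ e_2(r)\ \le\ C\Delta.$$
*The upper bound holds for all $r$, and $e_2(r)=0$ for $r\ge qd$.*

The random model behind the upper bound does not depend on $\mu$. Its mean squared error is $O(\Delta^2)$ at every input, so the guarantee survives distribution shift. The lower bound rules out exponential decay in $r$ for bounded targets.

**Theorem 2.** *Let $k\ge3$ and $\Delta_k=\min\{1,\sqrt{q^{k-1}d^{k-2}/r}\}$. For $1\le r\le c_k(qd)^{k-1}$,*
$$\frac{c_k\,\Delta_k}{\log q}\ \le\ e_k(r)\ \le\ C_k\,q^{2^{1-k}}\Delta_k.$$
*The upper bound holds for all $r$.*

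Rank $2^k(qd)^{k-1}$ represents every target exactly, by expanding $T$ in its first $k-1$ arguments. Hence, for fixed $q,k$ and sufficiently small $\epsilon$, the optimal rank is $\Theta(d^{k-2}\min\{\epsilon^{-2},d\})$. The next result shows that this growth is not particular to polynomials.

**Theorem 3.** *Let $k\ge2$, and let $\mathcal H$ be any class of real functions on $[q]^d$. Suppose the sets $\{h>0\}$, $h\in\mathcal H$, have VC dimension at most $W$, where $W$ is an integer with $1\le W\le c_k(qd)^k$. Then some $f\in\mathcal G_k$ and some $\mu$ satisfy*
$$\inf_{h\in\mathcal H}\|f-h\|_{L_2(\mu)}\ge\frac{c_k}{\log q}\min\Big\{1,\sqrt{q^kd^{k-1}/W}\Big\}.$$

For polynomials in continuous features, the bounds match completely.

**Corollary 1.** *Let $k\ge2$. Take as targets the polynomials of degree at most $k$ bounded by $1$ on $[0,1]^d$, and as models $b+\sum_{j\le r}\lambda_j\langle u_j,x\rangle^{l_j}$ with $1\le l_j\le k$. For $1\le r\le c_kd^{k-1}$, the worst-case $L_2$ error over targets and distributions is $\Theta_k(\min\{1,\sqrt{d^{k-2}/r}\})$.*

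Finally, we obtain an excess risk bound without a spectral assumption. Let $\mathcal E$ be the expected loss, for a loss that takes values in $[0,1]$ and is 1-Lipschitz in the prediction.

**Corollary 2.** *Let $\widehat P$ minimize the empirical risk on $n$ i.i.d. samples, to within $1/n$, over $\mathcal P_{k,r}$ with outputs clipped to $[-1,1]$. For every data distribution, with probability at least $1-\delta$,*
$$\mathcal E(\widehat P)-\inf_{f\in\mathcal G_k}\mathcal E(f)\le e_k(r)+C_k\sqrt{\frac{rqd+\log(1/\delta)}n}.$$

## 4 Discussion and Conclusion

Dubey et al. found empirically that pairwise models offer the best balance of accuracy and interpretability. Our results show that order two is also the boundary of scalability. At fixed accuracy and bin count, $O(d)$ parameters capture every bounded pairwise GAM, whereas order three forces VC dimension $\Omega(d^2)$.

Two gaps remain: the logarithmic factor in Theorem 1, and the factor $q^{2^{1-k}}\log q$ in Theorem 2. The errors scale with the maximum of the target over the whole grid, including unlikely inputs. The approximations preserve predictions, and need not preserve individual tables. We make no claim that gradient descent finds them.

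## A Deferred Proofs

The standard results (F1)–(F5) and Lemmas 1–3 are collected in Section A.8.

### A.1 Proof of Proposition 1

Expand $f$ in indicators, and replace $1[x_i=q]$ by $1-\sum_{\alpha<q}1[x_i=\alpha]$. This gives $f(x)=F(\mathbf x)$, where $F$ has degree at most $k$, is affine in each block, and does not involve the coordinates $z_{iq}$.

Let $K_+$ be the nonnegative part of $K$. For $z\in K_+$ we have $F(z)=\mathbb Ef(X)$, where the $X_i$ are independent and $\Pr(X_i=\alpha)=z_{i\alpha}$ for $\alpha<q$. Hence $|F|\le1$ on $K_+$.

The polynomial $t\mapsto F(tz)$ is bounded by $1$ on $[0,1]$, so its coefficients are bounded by $C_k$. Thus each homogeneous part $F_l$ is bounded by $C_k$ on $K_+$. Its polarization
$$T_l(z^1,\dots,z^l)=\frac1{l!}\sum_{A\subseteq[l]}(-1)^{l-|A|}F_l\Big(\sum_{s\in A}z^s\Big)$$
is therefore bounded by $C_k$ on $K_+^l$. Since $K\subseteq K_+-K_+$, we get $\|T_l\|\le C_k$.

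In each of the remaining $k-l$ arguments, multiply $T_l$ by the linear form $z\mapsto\sum_\alpha z_{1\alpha}$. This form is bounded by $1$ on $K$ and equals $1$ on encodings. Summing over $l$ gives $T$. ∎

### A.2 Proof of Proposition 2

First let $k=2$. Define linear maps by
$$(Jz)_{i,\sigma}=\langle\sigma,z_i\rangle,\qquad (J'\theta)_i=2^{-q}\sum_\sigma\theta_{i,\sigma}\,\sigma,\qquad \sigma\in\{\pm1\}^q.$$
Then $J'J$ is the identity, and $J$ maps $K$ into the unit ball of $\ell_\infty$. If $\|\theta\|_\infty\le1$, Bessel's inequality gives $\|(J'\theta)_i\|_2\le1$, so $J'\theta\in\sqrt q\,K$.

The form $T(J'\cdot,J'\cdot)$ therefore has norm at most $q$ on $\ell_\infty\times\ell_\infty$. By (F1), there are linear maps $A,B$ with $T(y,z)=\langle Ay,Bz\rangle$ and $\|Ay\|_2\|Bz\|_2\le1.8q$ on $K^2$. For a standard Gaussian vector $g$, the estimator $\Xi=\langle g,Ay\rangle\langle g,Bz\rangle$ is unbiased, and
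$$\mathbb E\,\Xi^2\le3\|Ay\|_2^2\|Bz\|_2^2\le10q^2.$$

For $k>2$, let $\zeta\in K$ have independent blocks, each uniform on $\{\pm e_1,\dots,\pm e_q\}$. Then $\mathbb E\zeta\zeta^\top=I/q$. Let $\Xi_\zeta$ be the estimator of $T(\cdot,\dots,\cdot,\zeta)$ given by induction. The product $q\langle\zeta,z^k\rangle\,\Xi_\zeta$ is unbiased for $T$. The new factor has second moment $q\|z^k\|_2^2\le qd$, which completes the induction. ∎

### A.3 Proof of Proposition 3

For $I=(i_1,\dots,i_k)\in[d]^k$, let $T_I\in\mathbb R^{q\times\dots\times q}$ be the corresponding block of $T$. Draw independent uniform symbols $\beta_{s,i}\in[q]$ for $s\in[k]$, $i\in[d]$. Put
$$\beta_I=(\beta_{s,i_s})_{s\le k},\qquad t_I=T_I(\beta_I).$$
Then $\mathbb Et_I^2=q^{-k}\|T_I\|_F^2$. For every outcome of $\beta$, the assumption $\|T\|\le1$ gives
$$\Big|\sum_It_I\prod_s\varepsilon_{s,i_s}\Big|\le1\quad\text{whenever all }|\varepsilon_{s,i}|\le1.\tag{2}$$
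For nonempty $A\subseteq[k]$ and $J\in[d]^A$, define
$$Q_J=\Big(\sum_{I:\,I_A=J}t_I^2\Big)^{1/2},\qquad m_J=\max_{\beta_J}\mathbb E[Q_J\mid\beta_J],$$
where $\beta_J=(\beta_{s,j_s})_{s\in A}$. Call $\mathcal M\subseteq[d]^A$ a *matching* if distinct members differ in every position.

**Matchings have bounded weight.** Fix signs $\varepsilon$ in the modes outside $A$, and let $h_J=\sum_{I:\,I_A=J}t_I\prod_{s\notin A}\varepsilon_{s,i_s}$. Choose $s_0\in A$, and use independent random signs in the other modes of $A$. For $J\in\mathcal M$, set
$$\varepsilon_{s_0,j_{s_0}}=\operatorname{sign}(h_J)\prod_{s\in A\setminus\{s_0\}}\varepsilon_{s,j_s},$$
and set the other coordinates of mode $s_0$ to zero. Taking expectations in (2) gives $\sum_{J\in\mathcal M}|h_J|\le1$. Averaging over the signs outside $A$ and using (F2), we obtain
$$\sum_{J\in\mathcal M}Q_J\le3^k\quad\text{for every }\beta.\tag{3}$$
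Each $Q_J$ depends only on $\beta_J$ and the symbols in modes outside $A$. The tuples $\beta_J$, $J\in\mathcal M$, involve disjoint variables, so they can all be set to their maximizing values at once. Hence also $\sum_{J\in\mathcal M}m_J\le3^k$.

**Choice of weights.** For each $A$, build a maximal matching $\mathcal M_A$ greedily, in decreasing order of $m_J$. Let $v_i$ be the sum of $m_J$ over all $A$ and all $J\in\mathcal M_A$ that contain the index $i$. Every $J$ agrees in some position with a selected tuple of at least its weight. Therefore
$$\sum_iv_i\le k6^k,\qquad m_J\le\max_{s\in A}v_{j_s}.$$

**Bounding the blocks.** Write $Q_i$ for $Q_J$ when $A=\{1\}$ and $J=(i)$. Fix $I$. Group the indices $I'$ that occur in $Q_{i_1}$ according to $A=\{s:i'_s=i_s\}$. The Euclidean norm of group $A$ is at most $Q_{I_A}$, and it does not depend on $\beta_{s,i_s}$ for $s\notin A$. Its conditional mean given $\beta_I$ is thus at most $m_{I_A}$. Consequently,
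$$\mathbb E[Q_{i_1}\mid\beta_I]\le2^{k-1}\max_sv_{i_s}.$$
Since $t_I$ is determined by $\beta_I$, conditional Cauchy–Schwarz gives, with $0/0=0$,
$$\mathbb Et_I^2\le2^{k-1}\big(\max_sv_{i_s}\big)\,\mathbb E\big[t_I^2/Q_{i_1}\big].$$
Take $w_i$ proportional to $v_i+1/d$. Then $\prod_sw_{i_s}\ge c_kd^{1-k}\max_sv_{i_s}$, and
$$\|\widetilde T\|_F^2=q^k\sum_I\frac{\mathbb Et_I^2}{\prod_sw_{i_s}}\le C_kq^kd^{k-1}\sum_I\mathbb E\frac{t_I^2}{Q_{i_1}}=C_kq^kd^{k-1}\sum_i\mathbb EQ_i.$$
The last sum is at most $3^k$ by (3). ∎

### A.4 Proof of Theorem 1

**Upper bound.** The choice $P=0$ gives $e_2(r)\le1$, which also handles $r<8$. Propositions 1 and 2 and (1) give $e_2(r)\le Cq/\sqrt r$.

By Proposition 3, we may take $\|\widetilde T\|_F\le Cq\sqrt d$. Keep the top $m$ singular components of $\widetilde T$ exactly. The remainder $R$ has operator norm at most $\|\widetilde T\|_F/\sqrt m$. Its product estimator $\langle g,Dy\rangle\langle g,RDz\rangle$ has second moment at most $3\|\widetilde T\|_F^2/m$ on $K^2$. Averaging $m$ copies gives mean squared error at most $Cq^2d/m^2$, using $2m$ products in total. Take $m=\lfloor r/8\rfloor$.

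For $r\ge qd$, diagonalize the quadratic form $T(z,z)$.

**Lower bound, Step 1: the features.** Let $p$ be the largest power of two with $2p\le q$, so $p>q/4$. Let $L=2^h\le p$, to be chosen later, and put
$$N=pL\le p^2,\qquad\omega=\log(2N)\le C\log q.$$
Index the coordinates of $\mathbb R^N$ by the binary vector space $\Gamma$ of size $N$. Let $H_{st}=(-1)^{s\cdot t}$, with columns $\chi_t$, and let $\tau_v$ be translation by $v\in\Gamma$.

Choose $v_1,\dots,v_h$ uniformly subject to linear independence, and choose independent uniform signs $\theta_j$. Define
$$S=\prod_{j=1}^h(I+\theta_j\tau_{v_j}).$$
Let $\pi$ be the law of $S$ and $\Omega$ its support, so $|\Omega|\le(2N)^h$. The definition gives three properties:

- $S$ is symmetric, $S^2=LS$ and $\mathbb ES=I$.
- Since $S\tau_{v_j}=\theta_jS$, the set $\mathcal A_S=\{\pm Se_s:s\in\Gamma\}$ has at most $2N/L\le q$ elements.
- Each $\chi_t$ is an eigenvector of $S$, with a nonnegative eigenvalue of mean $1$. Hence $\mathbb E\|S\chi_t\|_\infty=1$.

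Each matrix $S$ will be a feature whose values are the elements of $\mathcal A_S$. Values are repeated if necessary to make $q$ of them.

**Step 2: boundedness when all features are used.** A *selection* is a map $a$ with $a(S)\in\mathcal A_S$ for every $S\in\Omega$. For distributions $\rho,\rho'$ on $\Omega$, define
$$\operatorname{val}(\rho,\rho')=\max_{a,b}\big|(\mathbb E_\rho\,a)^\top H\,(\mathbb E_{\rho'}b)\big|,$$
where the maximum is over selections. We claim that
$$\operatorname{val}(\pi,\pi)\le C\omega^2.\tag{4}$$

Let $\bar a=\mathbb E_\pi a$. For every $y$ we have $|\langle\bar a,y\rangle|\le\mathbb E\|Sy\|_\infty$. Taking $y=\chi_t$ shows that $\|H\bar a\|_\infty\le1$.

The bound of Lemma 1 is the support function of the sum of an $\ell_1$ ball and an $\ell_2$ ball. By separation,
$$\bar a=a'+a'',\qquad\|a'\|_1\le2\omega,\qquad\|a''\|_2\le4\sqrt{\omega/p}.$$
Decompose $\bar b$ in the same way. Then
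$$\bar a^\top H\bar b=a'^\top H\bar b+\bar a^\top Hb'-a'^\top Hb'+a''^\top Hb''.$$
The four terms have absolute value at most $2\omega$, $2\omega$, $4\omega^2$ and $16\omega\sqrt N/p$. Since $\sqrt N\le p$, this proves (4).

**Step 3: using few features.** Let $d_0=200L^2$. Draw $S_1,\dots,S_{d_0}$ and $S'_1,\dots,S'_{d_0}$ independently from $\pi$, with empirical distributions $\hat\pi,\hat\pi'$. Define the pairwise GAM
$$f_0(a,b)=\frac1{d_0^2}\sum_{i,j}a_i^\top Hb_j,\qquad a_i\in\mathcal A_{S_i},\quad b_j\in\mathcal A_{S'_j}.$$
At a maximizer, features on the same side with equal matrices can be given equal values. Thus $\|f_0\|_\infty=\operatorname{val}(\hat\pi,\hat\pi')$.

Apply Lemma 3 once on each side, using the symmetry of $\operatorname{val}$. Together with Lemma 2, Jensen's inequality and (4), it gives
$$\mathbb E\|f_0\|_\infty\le C\omega^2+C\,\frac{L\,\omega^{3/2}\log(2d_0)}{\sqrt{d_0}}\le C\omega^{5/2}.$$

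For a sign $\varepsilon$ and $s\in\Gamma$, call $a_i=\varepsilon S_ie_s$ the *codeword* $(\varepsilon,s)$. Define codewords for $b$ likewise. On the codewords $(\varepsilon,s)$ and $(\varepsilon',t)$, the function $f_0$ equals $\varepsilon\varepsilon'\widehat H_{st}$, where $\widehat H=\bar SH\bar S'$ and the bars denote sample means.

We have $\mathbb E\widehat H=H$ and $\mathbb E\bar S^2=(1+(L-1)/d_0)I$. Hence
$$\mathbb E\|\widehat H-H\|_F^2=\Big[\Big(1+\frac{L-1}{d_0}\Big)^2-1\Big]N^2\le\frac{3N^2}{200}.$$
By Markov's inequality, we can fix an outcome with
$$\|f_0\|_\infty\le\Lambda:=C\log^{5/2}q,\qquad\|\widehat H-H\|_F\le N/4.\tag{5}$$

**Step 4: direct sums.** Suppose that the integer $m\ge1$ satisfies
$$400mL^2\le d,\qquad mpL\ge4r.\tag{6}$$
Let $f\in\mathcal G_2$ be the average of $m$ copies of $f_0/\Lambda$ on disjoint features. Under $\mu$, copy $j$ receives independent uniform codewords $(\varepsilon_j,s_j)$ and $(\varepsilon'_j,t_j)$. Unused features are constant.

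View functions as kernels between all the left codeword labels and all the right codeword labels. Let $f^\circ$ be the kernel obtained from $f$ by replacing $\widehat H$ with $H$. The functions $\sqrt N\varepsilon_j1[s_j=s]$ are orthonormal, and so are their counterparts on the right. It follows that $f^\circ$ has $mN$ equal nonzero singular values. Also, by (5),
$$\|f^\circ\|_2=\frac1{\Lambda\sqrt m},\qquad\|f-f^\circ\|_2\le\tfrac14\|f^\circ\|_2.$$

Every $P\in\mathcal P_{2,r}$ is a function of the left labels, plus a function of the right labels, plus at most $r$ products. Its rank as a kernel is at most $r+2\le3mN/4$. The Eckart–Young theorem gives $\|f^\circ-P\|_2\ge\frac12\|f^\circ\|_2$. Therefore
$$e_2(r)\ge\frac1{4\Lambda\sqrt m}.\tag{7}$$

**Step 5: parameters.** Assume $r\le qd/25600$. Put $u=4r/p$ and $d'=d/400$, so that $u\le d'/4$. If $d\ge800$, take
$$m=\big\lceil\max\{1,\ 2u/p,\ 4u^2/d'\}\big\rceil,$$
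and let $L\ge1$ be the least power of two with $mL\ge u$.

If $L>1$, then $L<2u/m\le p$ and $mL^2<4u^2/m\le d'$. If $L=1$, then $m\le\lceil d'/2\rceil\le d'$. In both cases $L\le p$ and (6) holds. Since $m^{-1/2}\ge c\Delta$, the bound (7) proves the claim.

If $d<800$, then $4r\le p$. A single $p\times p$ Hadamard table on two uniform features then gives $e_2(r)\ge1/2$, again by Eckart–Young. ∎

### A.5 Proof of Theorem 2

The lower bound follows from Theorem 3 and (F3), with $W=\lceil C_krqd\rceil$.

For the upper bound, call $V$ *admissible for order $k$* if the following holds. For every $k$-linear $T$ with $\|T\|\le1$, and every finitely supported distribution $\nu$ on $K^k$, some product estimator satisfies $\mathbb E\|\Xi\|_{L_2(\nu)}^2\le V$. We show that if $V$ is admissible for order $k-1$, then for every integer $m\ge1$,
$$2mV+C_kq^kd^{k-1}/m\quad\text{is admissible for order }k.\tag{8}$$

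**Splitting the last argument.** Take $D,\widetilde T$ from Proposition 3. Put $Gz=\widetilde T(\cdot,\dots,\cdot,Dz)$, and let $\nu_k$ be the last marginal of $\nu$.

Consider the operator $\varphi\mapsto\mathbb E_{\nu_k}[\varphi(z)Gz]$ on $L_2(\nu_k)$. It is the composition of $\varphi\mapsto\mathbb E_{\nu_k}[\varphi(z)Dz]$, whose Hilbert–Schmidt norm is at most $1$, with a flattening of $\widetilde T$. Its nonzero singular values $s_1\ge s_2\ge\cdots$ therefore sum to at most $\|\widetilde T\|_F$.

Let $a_j$ be its left singular vectors. The linear forms $\varphi_j(z)=\langle a_j,Gz\rangle/s_j$ are orthonormal in $L_2(\nu_k)$. Define
$$\kappa(z,z')=\sum_{j\le m}\varphi_j(z)\varphi_j(z'),\qquad\Pi z=\mathbb E_{z'\sim\nu_k}[\kappa(z,z')\,z'],$$
where the sum runs only over nonzero singular values. Then $G\Pi z=\sum_{j\le m}\langle a_j,Gz\rangle a_j$, and so
$$\mathbb E_{\nu_k}\|G(z-\Pi z)\|_F^2=\sum_{j>m}s_j^2\le\|\widetilde T\|_F^2/m.\tag{9}$$

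**The projected part.** Draw $z'\sim\nu_k$. The form $T(\cdot,\dots,\cdot,z')$ has norm at most $1$. Choose its estimator $\Xi_{z'}$ for the law of the first $k-1$ arguments under the measure proportional to $\kappa(z^k,z')^2\,\nu$. If that measure vanishes, choose any estimator.

Then $\kappa(z^k,z')\,\Xi_{z'}$ is a product estimator of $T(z^1,\dots,z^{k-1},\Pi z^k)$. Its expected squared $L_2(\nu)$ norm is at most $V\,\mathbb E\kappa^2\le mV$.

**The remaining part.** Put $Y=G(z^k-\Pi z^k)$. For independent standard Gaussian vectors $g_s$, use the product estimator
$$\langle Y,g_1\otimes\dots\otimes g_{k-1}\rangle\prod_{s<k}\langle g_s,Dz^s\rangle.$$
For $\|y\|_2\le1$ we have $\mathbb E[gg^\top\langle g,y\rangle^2]=\|y\|_2^2I+2yy^\top\preceq3I$. The second moment is thus at most $3^{k-1}\|Y\|_F^2$, whose $\nu$-average is bounded by (9).

Choosing one of the two estimators with a fair coin and doubling it proves (8).

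**Induction.** By Proposition 2, $10q^2$ is admissible for order two. Applying (8) with $m=\lceil dq^{1-2^{2-k}}\rceil$ shows inductively that
$$C_k\,q^{\,k-1+2^{2-k}}d^{k-2}$$
is admissible for order $k$. Proposition 1 and (1) finish the proof for $r\ge2^k$. For smaller $r$, use $P=0$. ∎

### A.6 Proof of Theorem 3

Put $m=\lfloor d/k\rfloor$, $p=\lfloor q/2\rfloor$ and $n=100W$. Identify $2p$ of the symbols with $\pm e_1,\dots,\pm e_p$, and any remaining symbol with $0$. Using $k$ disjoint groups of $m$ features, an input $x$ gives vectors $z^1(x),\dots,z^k(x)\in(\mathbb R^p)^m$.

Draw inputs $x^1,\dots,x^n$ with independent uniform nonzero symbols, and draw independent uniform signs $\sigma_t$. Define the order-$k$ GAM
$$F(x)=\sum_{t=1}^n\sigma_t\prod_{s=1}^k\frac{\langle z^s(x^t),z^s(x)\rangle}m.$$

**Boundedness.** Fix $x$. A summand has the form $X=\sigma Y_1\cdots Y_k$, with independent factors and $|Y_s|\le1$. Here $mY_s$ is, conditionally on $M$, a sum of $M$ independent signs, where $M\le m$ and $\mathbb EM\le m/p$.

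Even moments of normalized sums of signs are dominated by Gaussian moments. A standard Gaussian $g$ satisfies $\mathbb E[g^2e^{g^2/4}]<3$. Hence
$$\mathbb E\big[Y_s^2e^{mY_s^2/4}\big]\le3/(mp).$$
Also $|X|\le|Y_1Y_2|\le\frac12\sum_sY_s^2$. For $0<\eta\le m/2$, symmetry of $X$ now gives
$$\mathbb Ee^{\eta X}\le1+\tfrac12\eta^2\,\mathbb E[X^2e^{\eta|X|}]\le1+\tfrac12\eta^2\big(3/(mp)\big)^k.$$
With $v=n(3/(mp))^k$, it follows that
$$\mathbb E\|F\|_\infty\le\frac{\log(2q^{km})}\eta+\frac{\eta v}2.$$
Take $\eta=\frac m2\min\{1,(mv)^{-1/2}\}$. By Markov's inequality, with probability at least $3/4$,
$$\|F\|_\infty\le\Lambda:=C_k(\log q)\Big(1+\sqrt{W/(q^kd^{k-1})}\Big).$$

**Fitting the signs.** We have $\mathbb E(F(x^t)-\sigma_t)^2=(n-1)(mp)^{-k}$. This is at most $1/64$ if the constant $c_k$ in the hypothesis is small enough. With probability at least $3/4$, therefore,
$$\frac1n\sum_t(F(x^t)-\sigma_t)^2\le\frac1{16}.$$

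**No member of $\mathcal H$ fits them.** By the Sauer–Shelah lemma, $\mathcal H$ has at most $(100e)^W$ sign patterns on the sample. By Hoeffding's inequality, a fixed pattern disagrees with $\sigma$ in fewer than $n/4$ places with probability at most $e^{-n/8}$. With probability at least $1-e^{-6}$, every $h\in\mathcal H$ thus satisfies
$$\frac1n\sum_t(\Lambda h(x^t)-\sigma_t)^2\ge\frac14.$$

Fix an outcome in all three events. Let $\mu$ be the empirical distribution and $f=F/\Lambda$. The triangle inequality gives $\|f-h\|_{L_2(\mu)}\ge1/(4\Lambda)$ for every $h\in\mathcal H$. ∎

### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** The polarization argument in A.1 and the proof of Proposition 2 apply with blocks of size one, for which $K_+=[0,1]^d$. Keep the constant and linear parts of the target exactly. Approximate each higher homogeneous part by (1). This proves the upper bound.

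For the lower bound, apply Theorem 3 and (F3) on $\{0,1\}^d$. The multilinear extension of the resulting target has degree at most $k$ and is bounded by $1$ on $[0,1]^d$. ∎

**Corollary 2.** Clipping does not increase the distance to any $f\in\mathcal G_k$. By the Lipschitz property, the infimum of the risk over clipped models exceeds $\mathcal E(f)$ by at most $e_k(r)$.

By (F3), the clipped class has pseudo-dimension at most $C_krqd$. Its Rademacher complexity is therefore at most $C_k\sqrt{rqd/n}$. Contraction and the bounded differences inequality give the estimation term (Wainwright, 2019, Chapters 4 and 5). ∎

### A.8 Omitted Results

We use the following published results.

**(F1) Grothendieck's theorem** (Pisier, 2012, Corollary 2.2). A real bilinear form of norm at most $1$ on $\ell_\infty^n\times\ell_\infty^n$ equals $\langle A\,\cdot,B\,\cdot\rangle$ for linear maps with $\|A\|_{\infty\to2}\|B\|_{\infty\to2}\le1.8$.

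**(F2) Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $h$ of degree at most $k$ in independent uniform signs satisfies $\|h\|_2\le3^k\|h\|_1$.

**(F3) Counting sign patterns** (Anthony and Bartlett, 1999, Theorem 8.3). If a function class is polynomial of degree at most $l$ in $W_0$ real parameters, its sign class has VC dimension $O(W_0\log(2l))$. Apply this to $b+\sum_{j\le r}\sum_{l\le k}\lambda_{jl}g_j(x)^l-t$, with input $(x,t)$. It shows that $\mathcal P_{k,r}$ has pseudo-dimension, and hence VC dimension, at most $C_krqd$.

**(F4) Nemirovski's inequality** (Dümbgen et al., 2010). Independent centered vectors $X_j\in\mathbb R^N$ satisfy
$$\mathbb E\Big\|\sum_jX_j\Big\|_\infty^2\le C\log(2N)\sum_j\mathbb E\|X_j\|_\infty^2.$$

**(F5) Dudley's bound** (Wainwright, 2019, Chapter 5). Suppose a class has empirical $L_2$ radius at most $B$ on $n$ points, with covering numbers $\mathcal N(\delta)$. Its empirical Rademacher complexity is at most
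$$\frac C{\sqrt n}\Big(B+\int_{B/\sqrt n}^B\sqrt{\log\mathcal N(\delta)}\,d\delta\Big).$$

The three lemmas below use the notation of A.4. Independent uniform vectors $v_1,\dots,v_h\in\Gamma$ are linearly independent with probability at least $1-(L-1)/N\ge1/2$. When bounding a nonnegative expectation, we may therefore drop the conditioning on linear independence at the cost of a factor $2$.

**Lemma 1 (Signed linear hashing).** *For every $y\in\mathbb R^N$,*
$$\mathbb E\|Sy\|_\infty\le2\omega\|y\|_\infty+4\sqrt{\omega/p}\,\|y\|_2.$$

*Proof.* Assume $y\ne0$, and drop the conditioning. Put $y_0=y$ and $y_j=(I+\theta_j\tau_{v_j})y_{j-1}$. Following Jaber et al. (2025), we track a potential, here
$$\Phi_j=\frac1N\sum_s\cosh(\eta\,y_j(s)),\qquad0<\eta\le1/\|y\|_\infty.$$
For a uniform sign $\theta$, we have $\mathbb E\cosh(a+\theta b)=\cosh a\cosh b$. Averaging also over $v_j$ gives $\mathbb E[\Phi_j\mid y_{j-1}]=\Phi_{j-1}^2$.

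By Jensen's inequality, $\mathbb E\log\Phi_j\le2\,\mathbb E\log\Phi_{j-1}$. Since $\cosh u\le1+u^2$ for $|u|\le1$,
$$\mathbb E\log\Phi_h\le L\log\Phi_0\le\eta^2\|y\|_2^2/p.$$
Finally, $e^{\eta\|y_h\|_\infty}\le2N\Phi_h$, so
$$\mathbb E\|y_h\|_\infty\le\omega/\eta+\eta\|y\|_2^2/p.$$
Take $\eta=\min\{1/\|y\|_\infty,\sqrt{\omega p}/\|y\|_2\}$ and restore the conditioning. ∎

Let $M(S,S')$ denote the largest absolute entry of $SHS'$.

**Lemma 2 (Size of the tables).** *For independent $S,S'\sim\pi$, we have $\mathbb EM(S,S')^2\le10L^2$.*

*Proof.* Let $U,U'$ be the binary matrices with columns $v_j$ and $v'_j$. Writing $\theta^\alpha=\prod_j\theta_j^{\alpha_j}$, we have
$$(SHS')_{st}=\sum_{\alpha,\beta\in\mathbb F_2^h}\theta^\alpha\theta'^\beta(-1)^{(s+U\alpha)\cdot(t+U'\beta)}.$$
The sum over $\alpha$ vanishes unless $U^\top U'\beta$ equals one particular vector, in which case its absolute value is $L$. Hence $M\le L\,|\ker U^\top U'|$.

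Fix the injective matrix $U'$ and drop the conditioning on $U$. Then $U^\top U'$ is a uniform $h\times h$ matrix. Counting pairs of kernel vectors by the dimension of their span gives
$$\mathbb E|\ker U^\top U'|^2=1+\frac{3(L-1)}L+\frac{(L-1)(L-2)}{L^2}\le5.$$
Restoring the conditioning proves the claim. ∎

**Lemma 3 (Subsampling).** *Let $\rho$ be any distribution on $\Omega$, and let $\hat\pi$ be the empirical distribution of $d_0$ independent draws from $\pi$. Then*
$$\mathbb E\operatorname{val}(\hat\pi,\rho)\le\operatorname{val}(\pi,\rho)+C\,\frac{\omega^{3/2}\log(2d_0)}{\sqrt{d_0}}\big(\mathbb E_{\pi\otimes\rho}M^2\big)^{1/2}.$$

*Proof.* For a selection $b$, put $\bar b=\mathbb E_\rho b$ and $g_b(S)=\|SH\bar b\|_\infty$. Then $\operatorname{val}(\hat\pi,\rho)=\max_b\mathbb E_{\hat\pi}g_b$, and likewise for $\pi$. By symmetrization, it suffices to bound the expected Rademacher complexity of $\{g_b\}$.

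Fix the sample and let $B^2=\mathbb E_{\hat\pi\otimes\rho}M^2$. Every $g_b$ has $L_2(\hat\pi)$ norm at most $B$.

Given $b$ and an integer $u\ge1$, let $b^*$ be the average of $u$ independent copies of $b(S')$, where $S'\sim\rho$. Applying (F4) for each $S$ gives
$$\mathbb E\ \mathbb E_{S\sim\hat\pi}\|SH(b^*-\bar b)\|_\infty^2\le C\omega B^2/u.$$
So $g_b$ lies within $CB\sqrt{\omega/u}$ of $S\mapsto\|SHb^*\|_\infty$ for some outcome $b^*$. Over all selections $b$, there are at most $(2p|\Omega|)^u\le e^{C\omega^2u}$ possible outcomes. It follows that
$$\log\mathcal N(\delta)\le C\omega^3B^2/\delta^2\qquad(0<\delta\le B).$$
By (F5), the empirical Rademacher complexity is at most $CB\omega^{3/2}\log(2d_0)/\sqrt{d_0}$. Finally, $\mathbb EB\le(\mathbb E_{\pi\otimes\rho}M^2)^{1/2}$. ∎
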